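# Individual versus joint chance constraints in static lot-sizing: distribution-free inequalities and formulations for i.i.d. demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the per-period service levels of a static production plan determine its service level over the whole horizon. For i.i.d. demands with an arbitrary distribution, we prove that a plan that runs short with probability at most $p\le 1/e$ in each of $T$ periods runs short at some time with probability at most $2p(1+\log(1/p)\log T)$. No moment or shape assumption is needed, and the order of the bound cannot be improved in general. Together with a reverse inequality, this replaces the joint chance constraint with tolerance $\varepsilon$ by at most $4T^2$ deterministic lot-sizing problems. All their plans are feasible, and they include every plan that is feasible for tolerance $\varepsilon/\lambda$, where $\lambda=O(\log(\log(3T)/\varepsilon))$. If $\varepsilon\le1/2$ is not exponentially small in $\sqrt T$, no list of polynomial size has a loss of smaller order for all distributions. For the uncapacitated problem with a log-concave demand density and $\varepsilon\le1/4$, we obtain a feasible plan with a cost guarantee independent of $T$. The inequalities also give a law of the iterated logarithm for every nondegenerate i.i.d. sequence.

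**Mathematics Subject Classification** 90C15 · 90C11 · 90B30 · 60E15 · 60F15

## 1 Introduction

In a lot-sizing problem, a producer chooses when to set up and how much to make in each of $T$ periods, trading setup and production costs against the cost of holding stock [27]. In the static stochastic version, the whole plan is fixed before any demand is seen. Service can then be specified in two ways. *Individual* chance constraints bound the probability of a shortage in each period. A *joint* chance constraint bounds by $\varepsilon$ the probability that a shortage ever occurs. We call the problem with a joint constraint SLS.

Individual constraints are easy to handle. Bookbinder and Tan [4] showed that they give a deterministic problem whose cumulative demands are quantiles. The convex hull of the deterministic uncapacitated lot-sizing problem (ULS) is known, as are compact extended formulations [2, 23].

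The joint constraint is harder. Its feasible region is a union of orthants, one for each efficient point of the distribution [9], and there may be exponentially many of these. Beraldi and Ruszczyński [3] introduced the lot-sizing application. Liu and Küçükyavuz [17], Gicquel and Cheng [12], and Zhang, Gao and Luedtke [29] developed scenario-based formulations, building on [18]. Those of [29] extend the tight deterministic formulations, but they are not integral. Their size is identified there as a limitation, on test instances sampled from i.i.d. demands.

The standard link between the two kinds of constraint is Bonferroni's inequality [19, 28]. It holds for every distribution but can lose a factor $T$. Better estimates are known under distributional assumptions. The Darling–Erdős theorem [7] is asymptotic and requires moments. Time-uniform concentration bounds [13] use exponential supermartingales, and their boundaries are not the exact quantiles. The universal laws of the iterated logarithm of Klass [16] and Kesten [15] identify normalizing sequences for the sums. The results closest in spirit to ours are the noise stability bounds for halfspaces of Peres [20] and of Keller and Klein [14], which compare two correlated sums of random signs.

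We determine, up to constant factors, the worst-case relation between individual and joint service levels over all i.i.d. demands. If every period has shortage probability at most $p\le1/e$, then

$$\mathbb P(\text{some shortage})\le 2p\bigl(1+\log(1/p)\log T\bigr).\tag{1}$$

To our knowledge this inequality is new. We also prove a reverse inequality. The two together reduce SLS with i.i.d. demands to $4T^2$ deterministic problems, with a loss in the tolerance that is doubly logarithmic in $T$. The reduction does not depend on costs, capacities or other deterministic constraints. The results extend to demands with a time-varying intensity, such as nonstationary compound Poisson demands. They do not hold for arbitrary scenario sets.

Section 2 states the model and proves the inequalities. Section 3 derives the reduction and an extended formulation. Section 4 shows that the inequalities and the reduction have the best possible order. Section 5 treats an infinite horizon, and Sect. 6 concludes.

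**Notation.** We write $[a,b]$ for the set of integers from $a$ to $b$, and $v^+=\max\{v,0\}$. Logarithms are natural unless a base is shown, and $0\log0=0$.

## 2 Formulation and inequalities

### 2.1 SLS formulation

Let $\xi_1,\dots,\xi_T$ be independent nonnegative demands, and define

$$D_t=\sum_{i=1}^t\xi_i,\qquad G_t(z)=\mathbb P(D_t>z),\qquad Q_t(p)=\min\{z\ge0:G_t(z)\le p\}.$$

A *plan* consists of production levels $x\in\mathbb R_+^T$ and setups $y\in\{0,1\}^T$, with $x_t=0$ whenever $y_t=0$. Its cumulative production is $X_t=\sum_{i\le t}x_i$. We also use the word plan for any nonnegative nondecreasing vector $X$. For any vector $X$ and any set of periods $I$, let

$$p_t(X)=G_t(X_t),\qquad R_I(X)=\mathbb P(D_t>X_t\text{ for some }t\in I),\qquad R(X)=R_{[1,T]}(X).$$

Let $\alpha,\beta,h$ be nonnegative production, setup and holding costs, and put $H_t(z)=\mathbb E(z-D_t)^+$. SLS asks for a plan that minimizes

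$$f(x,y)=\alpha^\top x+\beta^\top y+\sum_{t=1}^Th_tH_t(X_t)\quad\text{subject to}\quad R(X)\le\varepsilon .$$

This is model (1)–(4) of [29], with independent demands in place of a given list of scenarios.

Nonnegativity is not used in the rest of this section. The demands may be real-valued, and $X$ may be any vector with entries in $\mathbb R\cup\{+\infty\}$.

### 2.2 A maximal inequality for cumulative demand

Let $F_t^{-1}$ be the quantile function of $\xi_t$. We compare periods by the dispersive order [25].

**Definition 1** The demand $\xi_u$ is *at least as dispersed* as $\xi_t$ if $F_u^{-1}-F_t^{-1}$ is nondecreasing on $(0,1)$. Let $n_t\ge1$ be the number of $u\in[1,t]$ with this property.

For i.i.d. demands, $n_t=t$. If the distributions repeat with period $s$, then $n_t\ge\lceil t/s\rceil$.

**Theorem 1** *Let the demands be independent, let $1\le a\le b\le T$, and let $0<p\le1/e$. If $p_t(X)\le p$ for all $t\in[a,b]$, then*

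$$R_{[a,b]}(X)\le2p\Bigl(1+\log\frac1p\sum_{t=a+1}^b\frac1{n_t}\Bigr).$$

*In particular, (1) holds for i.i.d. demands.*

The proof reveals the demands backwards in time. The conditional probability of a shortage then behaves as a martingale that is pushed upward only when it is below $p$. This is a form of the duality between absorption and reflection [26]. The first lemma bounds the entropy of one martingale step. Its i.i.d. case is a standard bound on the marginal of a conditioned product measure; see Csiszár [6].

**Lemma 1** *Let $t\ge2$, let $v=G_t(z)>0$, and let $W=G_{t-1}(z-\xi_t)$. Then $\mathbb EW=v$ and*

$$\mathbb E\bigl[W\log(W/v)\bigr]\le v\log(1/v)/n_t .$$

*Proof* Write $\xi_u=F_u^{-1}(\omega_u)$ with independent uniform variables $\omega_u$. Let $A=\{D_t>z\}$ and $g_u(s)=\mathbb P(A\mid\omega_u=s)$ for $u\in[1,t]$. Each $g_u$ is nondecreasing with integral $v$, and $W=g_t(\omega_t)$.

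Put $e_u=\int_0^1g_u\log(g_u/v)$, which is nonnegative by Jensen's inequality. The product $M=\prod_{u\le t}(g_u(\omega_u)/v)$ has mean one. Jensen's inequality, applied conditionally on $A$, gives

$$\sum_{u=1}^te_u=\mathbb E[\mathbf 1_A\log M]\le v\log\frac{\mathbb E[\mathbf 1_AM]}v\le v\log\frac1v .$$

It remains to show that $e_u\ge e_t$ when $u<t$ and $\xi_u$ is at least as dispersed as $\xi_t$. For $0<c<1$,

$$\int_c^1g_u-\int_c^1g_t=\mathbb P(A,\ \omega_u>c\ge\omega_t)-\mathbb P(A,\ \omega_t>c\ge\omega_u).$$

Exchanging $\omega_u$ and $\omega_t$ preserves the measure. When $\omega_t>\omega_u$, the exchange does not decrease $D_t$, by Definition 1. It therefore maps the second event into the first, so the difference is nonnegative. Thus $g_u$ majorizes $g_t$. By the Hardy–Littlewood–Pólya theorem, $\int\Phi(g_u)\ge\int\Phi(g_t)$ for every continuous convex $\Phi$. Take $\Phi(w)=w\log(w/v)$. □

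Next we need a potential that ignores the upward pushes and whose growth is controlled by entropy. Define

$$\psi(v)=\frac{((v-p)^+)^2}{v},\qquad\psi(0)=0 .$$

This function vanishes for $v\le p$, has derivative $(1-p^2/v^2)^+$, and satisfies $v\le2p+\psi(v)$.

**Lemma 2** *For $v>0$ and $w\ge0$,*

$$\psi(w)-\psi(v)-\psi'(v)(w-v)\le2\min\{1,p/v\}\bigl(w\log(w/v)-w+v\bigr).$$

*Proof* Both sides are homogeneous in $(p,v,w)$, so we may take $p=1$. Put $s=w/v$ and $\kappa(s)=s\log s-s+1$. The right side equals $2\min\{v,1\}\kappa(s)$. Since $\kappa(1)=\kappa'(1)=0$ and $\kappa''(s)=1/s$, Taylor's formula gives

$$2\kappa(s)\ge(s-1)^2/\max\{1,s\}.\tag{2}$$

Suppose first that $v\le1$. The left side is $\psi(w)$, which is zero if $w\le1$. If $w>1$, then $\psi(w)\le(w-v)^2/w=v(s-1)^2/s\le2v\kappa(s)$ by (2).

Now suppose that $v>1$. The left side is $\psi(w)-w+2+(s-2)/v$. If $w\ge1$, this equals $(s-1)^2/w$, and (2) applies because $w\ge\max\{1,s\}$. If $w<1$, then $s<1$ and the left side is

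$$2-sv-\frac{2-s}v\le2-2\sqrt{s(2-s)} .$$

For $s=0$ this bound is $2=2\kappa(0)$. For $s=e^{-u}$ with $u>0$, it equals $2-2s\sqrt{2e^u-1}$. Since $2e^u-1\ge(1+u)^2$, it is at most $2-2s(1+u)=2\kappa(s)$. □

*Proof of Theorem 1* For $t\in[a,b]$, define

$$Z_t=\min_{u\in[t,b]}\{X_u-(D_u-D_t)\},\qquad V_t=G_t(Z_t).$$

The variable $Z_t$ depends only on $\xi_{t+1},\dots,\xi_b$. A shortage occurs in $[a,b]$ exactly when $D_a>Z_a$, so $R_{[a,b]}(X)=\mathbb EV_a$. Also $V_b\le p$, so $\psi(V_b)=0$.

Let $t>a$ and $W_t=G_{t-1}(Z_t-\xi_t)$. From $Z_{t-1}=\min\{X_{t-1},Z_t-\xi_t\}$ we get $V_{t-1}=\max\{p_{t-1}(X),W_t\}$. Since $p_{t-1}(X)\le p$, it follows that $\psi(V_{t-1})=\psi(W_t)$.

Condition on $Z_t$, which is independent of $\xi_t$. If $V_t=0$, then $W_t=0$ almost surely and the potential does not change. Otherwise, apply Lemma 2 with $v=V_t$ and $w=W_t$. The linear terms have conditional mean zero, so Lemma 1 gives

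$$\mathbb E[\psi(V_{t-1})\mid Z_t]-\psi(V_t)\le\frac2{n_t}\min\{V_t,p\}\log\frac1{V_t}\le\frac2{n_t}\,p\log\frac1p .$$

The last step uses that $v\log(1/v)$ is increasing for $v\le1/e$. Take expectations, sum over $t\in[a+1,b]$, and use $V_a\le2p+\psi(V_a)$. □

**Remark 1** Some restriction on the demands is necessary for (1). With $T$ equally likely scenarios $\omega$ and $D_t=t+\mathbf 1\{\omega=t\}$, the plan $X_t=t$ has $p_t=1/T$ and $R=1$. Independence alone is also insufficient. Let $\xi_t$ equal $t$ with probability $p$ and $0$ otherwise, and let $X_t=t-1/2$. Then $p_t\le p+T^2p^2$ and $R\ge1-(1-p)^T$, so $R/\max_tp_t\to T$ as $p\to0$.

### 2.3 Dyadic inequalities for SLS

We now allow the individual probabilities to vary, and we bound $R(X)$ from both sides.

**Assumption 1** *(Stationary increments)* There are i.i.d. random variables $U_1,U_2,\dots$, constants $\mu_t$, and integers $0<\tau_1<\dots<\tau_T$ such that $D_t=\mu_t+\sum_{i=1}^{\tau_t}U_i$ for all $t$.

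The i.i.d. case is $\tau_t=t$. The assumption also covers compound Poisson demands with a fixed order size distribution and arbitrary positive rational arrival rates. Put $\rho=\tau_T/\tau_1$ and $J=\lfloor\log_2\rho\rfloor+1$, so that $\rho=T$ in the i.i.d. case. For $j\in[1,J]$, define

$$I_j=\{t:2^{j-1}\tau_1\le\tau_t<2^j\tau_1\},\qquad P_j(X)=\max_{t\in I_j}p_t(X),$$

with $P_j(X)=0$ if the block $I_j$ is empty. Let $\eta(p)=2p\log(e/p)$. This function is concave and strictly increasing for $0\le p\le1$.

The next lemma shows that different blocks are weakly correlated. Its proof is the argument used by Dembo, Kagan and Shepp [8] for the maximal correlation of partial sums.

**Lemma 3** *Under Assumption 1, let $B_j$ be an event determined by $(D_t)_{t\in I_j}$, and let $N=\sum_j\mathbf 1_{B_j}$. Then $\operatorname{Var}N\le8\,\mathbb EN$. Consequently, $\mathbb P(N>0)\ge\mathbb EN/(8+\mathbb EN)$.*

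*Proof* Let $i<j$, $m=2^i\tau_1$ and $n=2^{j-1}\tau_1\ge m$. The event $B_i$ depends only on $U_1,\dots,U_m$. The function $g=\mathbb P(B_j\mid U_1,\dots,U_n)$ is symmetric in its arguments.

The Hoeffding decomposition [10] writes $g-\mathbb Eg$ as a sum of orthogonal terms $g_A$, indexed by the nonempty sets $A\subseteq[1,n]$. Conditioning on $U_1,\dots,U_m$ retains exactly the terms with $A\subseteq[1,m]$. By symmetry, $\mathbb Eg_A^2$ depends only on $|A|$. Since $\binom mk/\binom nk\le m/n$ for $k\in[1,n]$,

$$\operatorname{Var}\mathbb P(B_j\mid U_1,\dots,U_m)\le\frac mn\operatorname{Var}g\le\frac mn\,\mathbb P(B_j).$$

The Cauchy–Schwarz inequality now gives

$$\operatorname{Cov}(\mathbf 1_{B_i},\mathbf 1_{B_j})\le2^{-(j-i-1)/2}\sqrt{\mathbb P(B_i)\mathbb P(B_j)} .$$

Bounding the geometric means by arithmetic means and summing, we obtain

$$\operatorname{Var}N\le\Bigl(1+\frac2{1-2^{-1/2}}\Bigr)\mathbb EN\le8\,\mathbb EN .$$

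The last claim follows from $(\mathbb EN)^2\le\mathbb P(N>0)\,\mathbb EN^2$. □

**Theorem 2** *Under Assumption 1, let $\sigma=\sum_jP_j(X)$. Then*

$$\frac{\sigma}{8+\sigma}\le R(X)\le\sum_{j=1}^J\eta(P_j(X)).$$

*Proof* For the lower bound, apply Lemma 3 to the events that a shortage occurs in $I_j$. These have probability at least $P_j(X)$.

For the upper bound, it suffices to prove

$$R_{I_j}(X)\le\eta(P_j(X)).\tag{3}$$

Put $p=P_j(X)$. Inequality (3) is trivial if $p=0$ or $p>1/e$. Otherwise, write $I_j=[a,b]$. Apply Theorem 1 to the partial sums of the $U_i$ on $[\tau_a,\tau_b]$, with threshold $X_t-\mu_t$ at index $\tau_t$ and $+\infty$ at all other indices. Since $\sum_{n=\tau_a+1}^{\tau_b}1/n\le\log2<1$, we obtain (3). □

Thus $\sum_jP_j(X)\le8\varepsilon/(1-\varepsilon)$ is a valid inequality for SLS, and $\sum_j\eta(P_j(X))\le\varepsilon$ is sufficient for feasibility. Each has only $J$ terms.

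## 3 An extended formulation that approximates SLS

We return to nonnegative demands. For a vector $Y$, let $Y^\downarrow_t=\min_{u\in[t,T]}Y_u$. This vector is nondecreasing. Because $D_t$ is nondecreasing in $t$,

$$R(Y^\downarrow)=R(Y).\tag{4}$$

**Definition 2** A finite set $\mathcal R\subseteq\mathbb R^T$ is a *deterministic cover with loss* $\lambda\ge1$ if

1. $R(r)\le\varepsilon$ for every $r\in\mathcal R$, and
2. every plan $X$ with $R(X)\le\varepsilon/\lambda$ satisfies $X\ge r$ for some $r\in\mathcal R$.

Given a cover, one replaces the chance constraint by $X\ge r$, solves the resulting deterministic problem for each $r\in\mathcal R$, and keeps the best plan. That plan is feasible for SLS and costs no more than any plan with risk at most $\varepsilon/\lambda$. The same holds with any other objective and any additional deterministic constraints.

To construct a cover, we split the tolerance among the blocks in multiples of $\varepsilon/(2J)$. Define

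$$\mathcal K=\Bigl\{k\in\mathbb Z^J:k_j\ge1\text{ for all }j,\ \sum_jk_j\le2J\Bigr\},\qquad\pi_i=\eta^{-1}\Bigl(\frac{i\varepsilon}{2J}\Bigr).$$

For $k\in\mathcal K$, let $q^k_t=Q_t(\pi_{k_j})$ for $t\in I_j$, and let $r^k=(q^k)^\downarrow$. Only marginal quantiles are used. Put $\Gamma=\log(eJ/\varepsilon)$.

**Theorem 3** *Under Assumption 1, for every $0<\varepsilon<1$, the set $\{r^k:k\in\mathcal K\}$ is a deterministic cover with loss $144\,\Gamma$. It has at most $4\rho^2$ elements, which is $4T^2$ for i.i.d. demands.*

*Proof* We have $|\mathcal K|=\binom{2J}J\le4^J\le4\rho^2$. By (4) and Theorem 2,

$$R(r^k)=R(q^k)\le\sum_j\eta(\pi_{k_j})\le\varepsilon .$$

We next show that, for every vector $Y\ge0$,

$$\sum_j\eta(P_j(Y))\le\varepsilon/2\quad\Longrightarrow\quad Y\ge q^k\ge r^k\text{ for some }k\in\mathcal K.\tag{5}$$

Take $k_j=\lfloor2J\eta(P_j(Y))/\varepsilon\rfloor+1$. Then $\sum_jk_j\le2J$ and $P_j(Y)\le\pi_{k_j}$, which proves (5).

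Now let $X$ be a plan with $R(X)\le\varepsilon/(144\,\Gamma)$. Theorem 2 gives

$$\sigma=\sum_jP_j(X)\le\frac{8R(X)}{1-R(X)}\le9R(X)\le\frac\varepsilon{16\,\Gamma}.$$

Since $\eta$ is concave and increasing,

$$\sum_j\eta(P_j(X))\le J\eta(\sigma/J)\le\frac\varepsilon{8\Gamma}\bigl(\Gamma+\log(16\,\Gamma)\bigr)\le\frac\varepsilon2 .$$

The last step uses $\log(16\,\Gamma)\le3\Gamma$ for $\Gamma\ge1$. The claim follows from (5). □

For the uncapacitated problem, the cover gives a linear program. Every feasible plan has $X_t\ge Q_t(\varepsilon)$, and above that point the slope of $H_t$ is between $1-\varepsilon$ and $1$. Hence the affine function

$$\bar f(x,y)=\alpha^\top x+\beta^\top y+\sum_th_t\bigl(H_t(Q_t(\varepsilon))+X_t-Q_t(\varepsilon)\bigr)$$

satisfies $f\le\bar f\le f/(1-\varepsilon)$ on feasible plans. Let $d^k_t=r^k_t-r^k_{t-1}\ge0$, with $r^k_0=0$. We call the following formulation Q-SLS:

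$$\begin{aligned}
\min\quad&\bar f(x,y)\\
&\sum_{i=1}^t\phi^k_{it}=d^k_t\theta_k,&&t\in[1,T],\ k\in\mathcal K,\\
&0\le\phi^k_{it}\le d^k_ty^k_i,\quad0\le y^k_i\le\theta_k,&&1\le i\le t\le T,\ k\in\mathcal K,\\
&x_i=\sum_{k\in\mathcal K}\sum_{t=i}^T\phi^k_{it},\quad y_i=\sum_{k\in\mathcal K}y^k_i,&&i\in[1,T],\\
&\sum_{k\in\mathcal K}\theta_k=1 .
\end{aligned}$$

It has $O(\rho^2T^2)$ variables and constraints, and no scenario variables.

**Corollary 1** *Under Assumption 1, every extreme point of the projection of Q-SLS onto $(x,y)$ is a feasible plan for SLS. An optimal extreme point costs at most $1/(1-\varepsilon)$ times as much as any plan with $X\ge r^k$ for some $k$. This includes every plan with risk at most $\varepsilon/(144\,\Gamma)$.*

*Proof* Let $\mathcal X^k$ be the set of plans with $X\ge r^k$ and $X_T=r^k_T$. For $\theta_k=1$, the constraints are the facility location formulation of ULS, whose projection is $\operatorname{conv}\mathcal X^k$ [2, 23]. By Balas's formulation for a union of polytopes [1], the projection of Q-SLS is $\operatorname{conv}\bigcup_k\mathcal X^k$. Its extreme points lie in the sets $\mathcal X^k$ and are feasible by Theorem 3.

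Given a plan with $X\ge r^k$, replace $X_t$ by $\min\{X_t,r^k_T\}$. This produces a plan in $\mathcal X^k$ without increasing $f$. The cost bound now follows from $f\le\bar f\le f/(1-\varepsilon)$. □

Given the quantiles, an optimal plan for Q-SLS can also be found by $|\mathcal K|$ runs of the dynamic program for ULS.

For a general distribution, a smaller tolerance can raise the optimal cost sharply. Under log-concavity, we can compare with the optimum at the same tolerance.

**Proposition 1** *Suppose that Assumption 1 holds, that every $D_t$ has a log-concave density, and that $\varepsilon\le1/4$. Put $u_0=\log(1/(2\varepsilon))$ and $\gamma=\log(400(1+u_0))/u_0$. Then the plan of Corollary 1 is optimal for the uncapacitated SLS up to the factor*

$$\frac{1+2\gamma}{1-\varepsilon}=1+O\Bigl(\frac{\log\log(1/\varepsilon)}{\log(1/\varepsilon)}\Bigr),$$

*uniformly in the horizon and the costs.*

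*Proof* Each $G_t$ is continuous and log-concave [24]. The medians $m_t=Q_t(1/2)$ are nonnegative and nondecreasing. Let $(x,y)$ be a feasible plan, so that $X_t\ge m_t$. Put $Y_t=X_t+\gamma(X_t-m_t)$. Log-concavity gives

$$p_t(Y)\le p_t(X)\,(2p_t(X))^\gamma .$$

For $0<p\le\varepsilon$ and $u=\log(1/(2p))\ge u_0$,

$$\eta\bigl(p(2p)^\gamma\bigr)=2p\,e^{-\gamma u}\bigl(1+\log2+(1+\gamma)u\bigr).$$

The factor multiplying $2p$ is decreasing in $u$ when $\gamma u\ge1$. Since $1\le\gamma u_0\le6+u_0$, this factor is at most $(8+2u_0)/(400(1+u_0))\le1/50$. Using Theorem 2, we obtain

$$\sum_j\eta(P_j(Y))\le\frac1{25}\sum_jP_j(X)\le\frac{8\varepsilon}{25(1-\varepsilon)}\le\frac\varepsilon2 .$$

By (5), the plan $X'=Y^\downarrow$ satisfies $X'\ge r^k$ for some $k$.

Its production levels satisfy $x'_1\le Y_1\le(1+\gamma)x_1$. For $t\ge2$,

$$x'_t=(X'_t-Y_{t-1})^+\le(Y_t-Y_{t-1})^+\le(1+\gamma)x_t .$$

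Thus $X'$ needs no new setups. Since $H_t(X_t)\ge(X_t-m_t)/2$, we also have

$$H_t(X'_t)\le H_t(X_t)+\gamma(X_t-m_t)\le(1+2\gamma)H_t(X_t).$$

Hence $f(x',y)\le(1+2\gamma)f(x,y)$, and Corollary 1 applies. □

**Remark 2** The Bonferroni restriction $\sum_tp_t(X)\le\varepsilon$ has no guarantee independent of $T$, even with an optimal allocation of risk. Take i.i.d. exponential demands with mean one, $\alpha=\beta=0$, $h_t=1$, and fixed $\varepsilon$. By Kolmogorov's inequality, $X_t=t+\sqrt{T/\varepsilon}$ is feasible, and it costs $O(T^{3/2})$. The restriction forces $p_t\le4\varepsilon/T$ in at least $T/4$ periods of the second half of the horizon. By the central limit theorem, $H_t(X_t)/\sqrt T\to\infty$ uniformly over these periods.

## 4 Limits of deterministic reformulations

In this section demands are i.i.d., so $I_j=[2^{j-1},2^j-1]\cap[1,T]$. All the examples have finite support.

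Fix $0<p\le1/e$. Put $L=\log(1/p)$, $\Delta=T+1$ and $M=\Delta^T$. Let $E_1,E_2,\dots$ be independent exponential variables with mean one, and define

$$\nu_i=\min\{T,\lfloor L/E_i\rfloor\},\qquad\xi_i=M-\Delta^{\nu_i},\qquad X^*_t=tM-\Delta^t.\tag{6}$$

These demands are nonnegative and smaller than $M$. Every vector with $X_t\in\{X^*_t,tM\}$ for all $t$ is a plan.

The inequality $\sum_{i\le t}\Delta^{\nu_i}<\Delta^t$ holds exactly when $\nu_i<t$ for all $i\le t$. Therefore

$$A_t:=\{D_t>X^*_t\}=\Bigl\{\min_{i\le t}E_i>L/t\Bigr\}.$$

It follows that

$$\mathbb P(A_t)=p,\qquad\mathbb P(A_t\cap A_u)=p\,e^{-L(u-t)/u}\quad\text{for }t<u.\tag{7}$$

Call a set of periods *$g$-separated* if any two of its elements in the same block $I_j$ differ by at least $2^{j-1}/g$.

**Lemma 4** *If $\mathcal T$ is $g$-separated and $1\le g\le L$, then*

$$\mathbb P\Bigl(\bigcup_{t\in\mathcal T}A_t\Bigr)\ge\frac{p|\mathcal T|}{40+p|\mathcal T|}.$$

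*If $T\ge128$ and $1\le g\le\sqrt T$, there is a $g$-separated set with at least $gJ/8$ elements.*

*Proof* Let $N_j$ count the events $A_t$ that occur with $t\in\mathcal T\cap I_j$. If $t<u$ are $d$ places apart in $\mathcal T\cap I_j$, then $L(u-t)/u\ge d/2$. By (7),

$$\mathbb EN_j^2\le\Bigl(1+2\sum_{d\ge1}e^{-d/2}\Bigr)\mathbb EN_j\le5\,\mathbb EN_j .$$

Hence $\mathbb P(N_j>0)\ge p|\mathcal T\cap I_j|/5$. Lemma 3, applied to the events $\{N_j>0\}$, proves the first claim.

For the second claim, consider $j\le J-1$ with $2^{j-1}\ge g$. The block $I_j$ has $2^{j-1}$ periods. Starting from its first period, select periods at spacing $\lceil2^{j-1}/g\rceil\le2^j/g$. This gives at least $g/2$ periods. The number of such blocks is $J-1-\lceil\log_2g\rceil\ge J/2-2\ge J/4$, because $J\ge8$. □

**Proposition 2** *Let $T\ge128$ and $e^{-\sqrt T}\le p\le1/e$, and put $s=pJ\log(1/p)$. There are two i.i.d. demand distributions, each with a plan satisfying $p_t=p$ for all $t$, such that $R\ge s/(320+s)$ for the first and $R\le2pJ$ for the second.*

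*Proof* For the first, use (6) and Lemma 4 with $g=L$.

For the second, define $\nu_i$ as in (6) with $L'=-\log(1-p)$ in place of $L$. Put $\xi_i=\Delta^{\nu_i}$ and $X_t=\Delta^t-1$. A shortage occurs in period $t$ exactly when $\min_{i\le t}E_i\le L'/t$, which has probability $p$. A shortage in $I_j$ implies $\min_{i\le2^j}E_i\le L'/2^{j-1}$, which has probability $1-(1-p)^2\le2p$. □

So in this range, (1) and both sides of Theorem 2 are tight up to constant factors, once upper bounds are capped at one. The logarithmic gap in Theorem 2 cannot be closed using the individual probabilities alone.

The next theorem shows that the loss in Theorem 3 is needed even if the cover may use the entire joint distribution.

**Theorem 4** *There is an absolute constant $c>0$ with the following property. Let $T\ge128$, $0<\varepsilon\le1/2$ and $\Gamma=\log(eJ/\varepsilon)\le\sqrt T$. Then there is an i.i.d. demand distribution with finite support for which every deterministic cover with loss $\lambda$ has at least $2^{\lfloor c\Gamma J/\lambda\rfloor}$ elements. In particular, a cover with at most $T^d$ elements has loss at least $c\Gamma/(d+1)$.*

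*Proof* If $\Gamma<13$, then $\Gamma J$ is bounded and the claim is trivial for small $c$. Assume that $\Gamma\ge13$.

By Lemma 4, there is a $(\Gamma/2)$-separated set $\mathcal T$ of size $n=\lceil\Gamma J/16\rceil$. Use the demands (6) with $p=160\varepsilon/n$. Then

$$p\le2560\,e^{1-\Gamma}/\Gamma\le e^{-\Gamma/2}.$$

Thus $L\ge\Gamma/2$, and Lemma 4 applies to every subset of $\mathcal T$.

Let $\mathcal R$ be a cover with loss $\lambda$. For $r\in\mathcal R$, let $\mathcal T(r)=\{t\in\mathcal T:r_t\le X^*_t\}$. Since $R(r)\le\varepsilon$, Lemma 4 gives

$$p|\mathcal T(r)|\le\frac{40\varepsilon}{1-\varepsilon}\le80\varepsilon .$$

Hence $|\mathcal T(r)|\le n/2$.

Put $s=\lfloor n/(160\lambda)\rfloor$. For each $S\subseteq\mathcal T$ of size $s$, let $X^S_t=X^*_t$ for $t\in S$, and let $X^S_t=tM$ otherwise. Then $R(X^S)\le sp\le\varepsilon/\lambda$. So $X^S\ge r$ for some $r\in\mathcal R$, which implies $S\subseteq\mathcal T(r)$.

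A set of size at most $n/2$ contains at most a fraction $2^{-s}$ of the $s$-element subsets of $\mathcal T$. Therefore $|\mathcal R|\ge2^s$, and $s\ge\lfloor\Gamma J/(2560\lambda)\rfloor$. The last assertion follows from $\log_2T<J$. □

## 5 Static plans over an infinite horizon

The constants in Sect. 2 do not depend on the horizon. They therefore give conditions under which an infinite static plan runs short only finitely often. We state the result for a general random walk, with blocks $I_j=[2^{j-1},2^j-1]$ for $j\ge1$.

**Theorem 5** *Let $D_n$ be the partial sums of i.i.d. real random variables with an arbitrary distribution.*

*(a) For real thresholds $X_n$, put $P_j=\max_{n\in I_j}\mathbb P(D_n>X_n)$. If $\sum_jP_j\log(e/P_j)<\infty$, then almost surely $D_n>X_n$ only finitely often. If $\sum_jP_j=\infty$, then almost surely $D_n>X_n$ infinitely often.*

*(b) Suppose that the distribution is not a point mass, and let $\bar G_n(z)=\mathbb P(D_n\ge z)$. Then*

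$$\limsup_{n\to\infty}\frac{\log\bigl(1/\bar G_n(D_n)\bigr)}{\log\log n}=1\qquad\text{almost surely.}$$

*Proof* (a) The first statement follows from (3) and the Borel–Cantelli lemma.

For the second, let $N_J$ count the blocks among the first $J$ in which a threshold is exceeded. Then $\mathbb EN_J\to\infty$. By Lemma 3 and Chebyshev's inequality,

$$\mathbb P(N_J\le\mathbb EN_J/2)\le32/\mathbb EN_J\to0 .$$

Since $N_J$ is nondecreasing, it tends to infinity almost surely.

(b) For $0<p<1$, the set $C_n(p)=\{z:\bar G_n(z)\le p\}$ is an open or closed upper half-line. Let $c_n(p)$ be its endpoint. In either case, $\mathbb P(D_n\in C_n(p))\le p$. By continuity of probability, $C_n(p)$ is contained in an open half-line $(X_n,\infty)$ with $\mathbb P(D_n>X_n)\le2p$.

Fix $\delta>0$, and take $p=j^{-1-\delta}$ for $n\in I_j$ and $j\ge2$. By (a), almost surely $\bar G_n(D_n)>j^{-1-\delta}$ for all large $n$. Since $\log j\sim\log\log n$, the upper limit is at most $1+\delta$.

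For the other direction, left continuity of $\bar G_n$ gives $\mathbb P(D_n\ge c_n(p))\ge p$. For a nondegenerate distribution, the Kolmogorov–Rogozin inequality [21] gives $\sup_z\mathbb P(D_n=z)=O(n^{-1/2})$. Take $X_n=c_n(1/j)$ for $n\in I_j$ and $j\ge2$. Then $P_j\ge1/j-O(2^{-j/2})$, so $\sum_jP_j=\infty$. By (a), almost surely $D_n>X_n$ infinitely often. At these times $\bar G_n(D_n)\le1/j$, so the upper limit is at least $1$. □

**Remark 3** For standard normal summands and $X_n=\varphi_n\sqrt n$ with $\varphi_n\uparrow\infty$, the first condition in (a) becomes $\sum_n(\varphi_n/n)e^{-\varphi_n^2/2}<\infty$. This is the Kolmogorov–Erdős test [11], which is also necessary in that case. So its sufficiency half, written in terms of tail probabilities, holds for every distribution. For normal summands, (b) is the classical law of the iterated logarithm. For symmetric non-normal stable summands, it is the one-sided form of Chover's law [5].

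## 6 Conclusions

For every i.i.d. demand distribution, the individual shortage probabilities of a static plan determine its joint shortage probability up to a logarithmic factor. This yields a reduction to polynomially many deterministic problems, whose loss has optimal order in the range of Theorem 4.

Several questions remain. For normal demands, the invariance principle and Pickands's theorem [22] give $R_{[a,b]}\sim p\log(1/p)\log(b/a)$ when every $p_t=p$. Here we first let $a\to\infty$ with $b/a$ fixed and then let $p\to0$. The best leading constant in Theorem 1 therefore lies between 1 and 2, and we do not know its value. We also do not have an explicit test, depending on the distribution, that closes the gap between the two conditions of Theorem 5(a). Finally, the constants in Sect. 3 have not been optimized, and we have not tested Q-SLS computationally.
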